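# A SHORT PROOF OF THE CONVERGENCE OF THE ADAMUON OPTIMIZER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

AdaMuon is an adaptive variant of the Muon optimizer. It was recently shown to converge at the rate $\mathcal O(T^{-1/4})$ on smooth nonconvex problems, provided its update stays positively correlated with its momentum. That proof, like the standard one for normalized momentum methods, sets up and solves a recursion for the momentum error. We replace the recursion by one counting inequality: the $k$-step chords of a polygonal path have total length at most $k$ times the length of the path. Applied to the path of gradients, started at the origin, this handles the lag and the initialization of the momentum together. The resulting proof is self-contained, covers all learning rates, momentum parameters and horizons, and loses nothing in the constants. The same argument gives the companion bound for star-convex functions and a corrected bound for functions with bounded third derivative.

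## 1 INTRODUCTION

### 1.1 BACKGROUND

Muon (Jordan et al., 2024) trains the weight matrices of a neural network by orthogonalizing their momentum. AdaMuon (Si et al., 2025) adds a sign operation, an element-wise second-moment estimate, and a rescaling that gives every step the same length.

Anonymous (2026), called the source paper below, analyzes AdaMuon under a lower bound on the cosine between momentum and update. Its main result, Theorem 3.2, is an explicit bound on the average nuclear norm of the gradient under Frobenius norm Lipschitz smoothness. Our goal is to prove this theorem with as little machinery as possible.

### 1.2 RELATED WORK

**Proofs by an error recursion:** The simplest earlier argument we know for a theorem of this kind is that of Cutkosky & Mehta (2020) for normalized SGD with momentum. They reduce convergence to a bound on the momentum error and derive a recursion for that error. They then unroll it into initialization, drift and noise terms, estimate each, and sum over time. Kovalev (2025) extends the analysis to general norms, Shen et al. (2025) treat Muon, and Shulgin et al. (2025) allow inexact directions. The source paper follows this route with an additional noise-free momentum sequence. We keep the reduction of Cutkosky & Mehta and the usual orthogonality of the noise. Our simplification is in the bound on the momentum error.

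**Momentum as an average of old gradients:** Mitliagkas et al. (2016) relate momentum to a geometrically distributed delay. Several convergence proofs compare each old gradient directly with the current one, and we borrow this idea. In those proofs the early iterations need extra care. Bernstein et al. (2018) use a warm-up period. Défossez et al. (2022) use a nonuniform output index and a minimum horizon. Zhang et al. (2026) use time-dependent weights and a further lemma to average over time. Roy & Chakraborty (2026) combine the same expansion with a Frobenius alignment inequality to study training loss. We pad the gradient sequence with zeros and sum over time before averaging over the delay, so none of these devices is needed. The counting inequality we use is the discrete form of the classical translation estimate for functions of bounded variation.

### 1.3 CONTRIBUTIONS

- We prove the main theorem of the source paper in a slightly stronger form (Theorem 3.2). The proof has no error recursion, no auxiliary momentum sequence and no transient term to track. All of it is in Appendix A.
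- The proof uses the momentum weights only through their mean delay and their $\ell_2$ norm. It therefore applies unchanged to Nesterov momentum and to sliding windows.
- We derive the other two theorems of the source paper from the same argument. One of them is printed with an extra factor $1/T$ in one term, and we show by example that this factor must be removed.

## 2 PRELIMINARIES

### 2.1 MAIN PROBLEM AND ASSUMPTIONS

We minimize a differentiable function $f(W)=\mathbb E_\xi[f(W;\xi)]$ over $\mathbb R^{m\times n}$, where $m\ge n$. The Frobenius, nuclear and spectral norms are written $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_2$. They satisfy $\|X\|\le\|X\|_*\le\sqrt n\,\|X\|$ and $\|X\|\le\sqrt n\,\|X\|_2$.

For iterates $W_t$ and samples $\xi_t$, put
$$g_t=\nabla f(W_t),\qquad G_t=\nabla f(W_t;\xi_t),\qquad f^*=\inf f,\qquad \Delta=\mathbb E f(W_0)-f^*<\infty .$$
Let $\mathcal F_t$ be the history before $\xi_t$ is drawn. All assumptions below are those of the source paper.

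**Assumption 2.1** (Smoothness). *For all $W,W'$, $\|\nabla f(W)-\nabla f(W')\|\le L\|W-W'\|$.*

**Assumption 2.2** (Noise). *For all $t$, $\mathbb E[G_t\mid\mathcal F_t]=g_t$ and $\mathbb E[\|G_t-g_t\|^2\mid\mathcal F_t]\le\sigma^2$.*

### 2.2 ADAMUON

Fix $\eta>0$, $\beta\in[0,1)$, $\varepsilon>0$ and $T\ge1$, and let $c=0.2$.

> **Algorithm 1** AdaMuon without weight decay (Algorithm 2 of the source paper)
>
> Set $M_{-1}=V_{-1}=0$. For $t=0,\dots,T-1$:
>
> 1. $M_t=\beta M_{t-1}+G_t$.
> 2. $O_t=\operatorname{polar}(\operatorname{Sign}(M_t))$.
> 3. $V_t=\beta V_{t-1}+(1-\beta)\,O_t\odot O_t$.
> 4. $\hat O_t=O_t\oslash(\sqrt{V_t}+\varepsilon)$, element-wise.
> 5. $W_{t+1}=W_t-\eta\gamma_t\hat O_t$, where $\gamma_t=c\sqrt{mn}/\|\hat O_t\|$.

With $U_t=\hat O_t/\|\hat O_t\|$, the last line reads
$$W_{t+1}=W_t-hU_t,\qquad \|U_t\|=1,\qquad h=c\eta\sqrt{mn}.$$

**Assumption 2.3** (Alignment). *There is $\kappa\in(0,1]$ such that, almost surely, $U_t$ is defined and $\langle M_t,U_t\rangle\ge\kappa\|M_t\|$ for all $0\le t<T$.*

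Lines 2–4 enter the analysis only through this assumption. In particular, the polar factor may be replaced by its Newton–Schulz approximation.

We set $g_t=G_t=0$ for $t<0$. The rescaled momentum is then an average whose weights do not depend on $t$:
$$N_t:=(1-\beta)M_t=\sum_{k\ge0}p_kG_{t-k},\qquad p_k=(1-\beta)\beta^k .$$
The weights sum to one. Their mean delay and $\ell_2$ norm are
$$\tau:=\sum_k kp_k=\frac{\beta}{1-\beta},\qquad \rho:=\Big(\sum_kp_k^2\Big)^{1/2}=\sqrt{\frac{1-\beta}{1+\beta}} .$$
Unless indicated otherwise, sums over $t$ run from $0$ to $T-1$.

## 3 CONVERGENCE ANALYSIS

### 3.1 NONCONVEX CASE UNDER FROBENIUS NORM LIPSCHITZ SMOOTHNESS

Let $\Lambda=\sum_t\|g_t-g_{t-1}\|$ be the length of the polygonal path $0,g_0,g_1,\dots,g_{T-1}$.

**Lemma 3.1.** *Under Assumptions 2.2 and 2.3, if $\mathbb E\Lambda<\infty$, then*
$$\kappa\sum_t\mathbb E\|g_t\|\le\sum_t\mathbb E\langle g_t,U_t\rangle+(1+\kappa)\big(\tau\,\mathbb E\Lambda+T\rho\sigma\big).$$

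**Theorem 3.2.** *Under Assumptions 2.1–2.3, Algorithm 1 satisfies*
$$\frac\kappa T\sum_t\mathbb E\|g_t\|\le\frac{\Delta}{hT}+\frac{Lh}2+(1+\kappa)\left(\frac{\tau\sqrt{2L\Delta}}T+\tau Lh+\rho\sigma\right).\tag{1}$$
*In particular,*
$$\begin{aligned}\frac1T\sum_t\mathbb E\|g_t\|_*\le\frac1\kappa\Bigg(&\frac{\Delta}{c\eta T\sqrt m}+\frac{2\beta\sqrt{2nL\Delta}}{(1-\beta)T}+\frac{2cn\beta L\eta\sqrt m}{1-\beta}\\&+\frac{2\sigma\sqrt{n(1-\beta)}}{\sqrt{1+\beta}}+\frac{cnL\eta\sqrt m}{2}\Bigg).\end{aligned}\tag{2}$$

Inequality (2) is exactly Theorem 3.2 of the source paper.

**Remark (Rate).** Suppose $L\Delta>0$, and choose
$$1-\beta=\alpha:=\min\Big\{1,\sqrt{\tfrac{L\Delta}{\sigma^2T}}\Big\},\qquad \eta=\sqrt{\tfrac{\alpha\Delta}{mnLT}} .$$
The three terms of (1) containing $h$ are $\mathcal O(\sqrt{L\Delta/(\alpha T)})$. Also $\rho\sigma\le\sigma\sqrt\alpha$ and $\tau\sqrt{L\Delta}/T\le\sigma/\sqrt T$. Hence
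$$\frac1T\sum_t\mathbb E\|g_t\|_*=\mathcal O\left(\frac{\sqrt n}{\kappa}\left[\Big(\frac{\sigma^2L\Delta}T\Big)^{1/4}+\frac{\sigma+\sqrt{L\Delta}}{\sqrt T}\right]\right).$$

**Remark (Other averages).** The proof of (1) works for any fixed probability weights $(p_k)$ with finite mean, provided $U_t$ is aligned with the corresponding average $N_t$. Nesterov momentum $G_t+\beta M_t$ corresponds to $p_0=1-\beta^2$ and $p_k=(1-\beta)\beta^{k+1}$ for $k\ge1$. A window of the last $b$ gradients has $\tau=(b-1)/2$ and $\rho=b^{-1/2}$.

**Proof Sketch.** By alignment, $\kappa\|g_t\|$ exceeds $\langle g_t,U_t\rangle$ by at most $(1+\kappa)\|g_t-N_t\|$. The noise in $N_t$ has mean norm at most $\rho\sigma$. A delay of $k$ steps costs at most $k\Lambda$ over the whole run, and the mean delay is $\tau$. This gives the lemma. Smoothness then bounds both $\sum_t\langle g_t,U_t\rangle$ and $\Lambda$. Appendix A contains the complete proof.

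### 3.2 NONCONVEX CASE WITHOUT FROBENIUS NORM LIPSCHITZ SMOOTHNESS

Lemma 3.1 does not use Assumption 2.1, so it also applies in the second setting of the source paper.

**Assumption 3.3.** *The function $f$ is three times differentiable, and $|\nabla^3f(W)[X,Y,Z]|\le s\|X\|\|Y\|\|Z\|$ for all $W,X,Y,Z$.*

Let $P_t$ be the polar factor from a thin SVD of $g_t-g_{t+1}$. Thus $\|P_t\|=\sqrt n$ and $\langle P_t,g_t-g_{t+1}\rangle=\|g_t-g_{t+1}\|_*$. As in the source paper, define
$$J_t=\nabla^2f(W_t)[\gamma_t\hat O_t,\gamma_t\hat O_t],\qquad \hat J_t=\nabla^2f(W_t)[P_t,\gamma_t\hat O_t],$$
$$J^*=\max\Big\{\frac1T\sum_{t=0}^{T-1}\mathbb EJ_t,\ \frac1T\sum_{t=0}^{T-2}\mathbb E\hat J_t\Big\}.$$
We take these expectations and $\mathbb E\|g_0\|$ to be finite, which is automatic when $W_0$ is deterministic.

**Theorem 3.4.** *Under Assumptions 2.2, 2.3 and 3.3,*
$$\begin{aligned}\frac1T\sum_t\mathbb E\|g_t\|_*\le\frac1\kappa\Bigg(&\frac{\Delta}{c\eta T\sqrt m}+\frac{2\tau\sqrt n\,\mathbb E\|g_0\|}{T}+2\sqrt n\,\rho\sigma+2\tau\sqrt n\,\eta J^*\\&+\tau sc^2mn^2\eta^2+\frac{\eta J^*}{2c\sqrt m}+\frac{sc^2mn^{3/2}\eta^2}{6}\Bigg).\end{aligned}\tag{3}$$

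**Remark.** Theorem 3.8 of the source paper is (3) with the fifth term divided by $T$. Appendix B.2 shows that this version is false. The correction does not affect the rate. For $\eta=\Theta(T^{-3/4})$ and $1-\beta=\Theta(T^{-1/2})$, the fifth term is $\mathcal O(1/T)$, and (3) is $\mathcal O(T^{-1/4})$ whenever $J^*$ stays bounded.

**Proof Sketch.** Taylor's theorem takes the place of smoothness in bounding the two quantities on the right of Lemma 3.1. See Appendix B.1.

### 3.3 STAR-CONVEX CASE UNDER FROBENIUS NORM LIPSCHITZ SMOOTHNESS

**Assumption 3.5.** *There is a minimizer $W^*$ such that $f(aW^*+(1-a)W)\le af^*+(1-a)f(W)$ for all $W$ and all $a\in[0,1]$. Moreover, $\|W_t-W^*\|_2\le D$ for $0\le t\le T$.*

**Theorem 3.6.** *Let $R=\sqrt n\,D$ and $q=1-\kappa h/R$. Under Assumptions 2.1–2.3 and 3.5,*
$$\mathbb Ef(W_T)-f^*\le\Delta q^T+2\tau h\sqrt{2L\Delta}+\frac R\kappa\Big(\frac{Lh}2+2\tau Lh+2\rho\sigma\Big).\tag{4}$$

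**Remark.** Substituting the values of $h,\tau,\rho$ and $R$ gives exactly Theorem 3.12 of the source paper. With $1-\beta=\Theta(\epsilon^2)$ and $\eta=\Theta(\epsilon^3)$, the error is $\mathcal O(\epsilon)$ after $\mathcal O(\epsilon^{-3}\log\epsilon^{-1})$ steps.

**Proof Sketch.** Star-convexity gives $f(W_t)-f^*\le R\|g_t\|$. We then add the one-step inequalities of Appendix A with weights $q^{T-1-t}$. See Appendix C.

## AI USE STATEMENT

The text and proofs of this paper were produced by an AI system. They have not been checked by a proof assistant.

## REFERENCES

Anonymous. On the convergence analysis of the AdaMuon optimizer. Under review at ICLR 2027, 2026.

Jeremy Bernstein, Yu-Xiang Wang, Kamyar Azizzadenesheli, and Anima Anandkumar. signSGD: Compressed optimisation for non-convex problems. In *ICML*, 2018.

Ashok Cutkosky and Harsh Mehta. Momentum improves normalized SGD. In *ICML*, PMLR 119:2260–2268, 2020.

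Alexandre Défossez, Léon Bottou, Francis Bach, and Nicolas Usunier. A simple convergence proof of Adam and Adagrad. *Transactions on Machine Learning Research*, 2022.

Keller Jordan, Yuchen Jin, Vlado Boza, Jiacheng You, Franz Cesista, Laker Newhouse, and Jeremy Bernstein. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

Dmitry Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.

Ioannis Mitliagkas, Ce Zhang, Stefan Hadjis, and Christopher Ré. Asynchrony begets momentum, with an application to deep learning. arXiv:1605.09774, 2016.

Amartya Roy and Souvik Chakraborty. Training-loss guarantees for Muon with finite-step Newton–Schulz orthogonalization. arXiv:2610.03306, 2026.

Wei Shen, Ruichuan Huang, Minhui Huang, Cong Shen, and Jiawei Zhang. On the convergence analysis of Muon. arXiv:2505.23737, 2025.

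Egor Shulgin, Sultan AlRashed, Francesco Orabona, and Peter Richtárik. Beyond the ideal: Analyzing the inexact Muon update. arXiv:2510.19933, 2025.

Chongjie Si, Debing Zhang, and Wei Shen. AdaMuon: Adaptive Muon optimizer. arXiv:2507.11005, 2025.

Minxin Zhang, Yuxuan Liu, and Hayden Schaeffer. Adam improves Muon: Adaptive moment estimation with orthogonalized momentum. arXiv:2602.17080, 2026.

## A NONCONVEX CASE UNDER FROBENIUS NORM LIPSCHITZ SMOOTHNESS

### A.1 PROOF OF LEMMA 3.1

The function $X\mapsto\kappa\|X\|-\langle X,U_t\rangle$ is $(1+\kappa)$-Lipschitz, and it is nonpositive at $N_t$ by Assumption 2.3. Its value at $g_t$ is therefore at most $1+\kappa$ times the norm of
$$g_t-N_t=\sum_kp_k(g_t-g_{t-k})+\sum_kp_k(g_{t-k}-G_{t-k}).$$
By Assumption 2.2, the errors $g_i-G_i$ are martingale differences, hence orthogonal in $L^2$. So the last sum has mean square at most $\rho^2\sigma^2$, and
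$$\kappa\,\mathbb E\|g_t\|-\mathbb E\langle g_t,U_t\rangle\le(1+\kappa)\Big(\sum_kp_k\,\mathbb E\|g_t-g_{t-k}\|+\rho\sigma\Big).\tag{5}$$

The chord from $g_{t-k}$ to $g_t$ is no longer than the $k$ edges $[g_{i-1},g_i]$ that it spans. Each edge is spanned by at most $k$ such chords, and the edges with $i<0$ have length zero. Hence
$$\sum_t\|g_t-g_{t-k}\|\le k\Lambda .$$
Sum (5) over $t$ and use $\sum_kkp_k=\tau$. ∎

### A.2 PROOF OF THEOREM 3.2

For $\|U\|=1$ and $a>0$, Assumption 2.1 gives the usual descent inequality
$$f(W)-f(W-aU)=\int_0^a\langle\nabla f(W-uU),U\rangle\,du\ \ge\ a\langle\nabla f(W),U\rangle-\frac{La^2}2.\tag{6}$$
Along the iterates, with $a=h$, it telescopes to
$$\sum_t\mathbb E\langle g_t,U_t\rangle\le\frac\Delta h+\frac{TLh}2 .$$
At $W_0$, with $U$ in the direction of $g_0$, it gives $\mathbb E\|g_0\|\le\inf_{a>0}(\Delta/a+La/2)=\sqrt{2L\Delta}$. Every later edge of the gradient path has length at most $Lh$, so
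$$\mathbb E\Lambda\le\sqrt{2L\Delta}+TLh .$$
Inserting the last two displays into Lemma 3.1 proves (1). To obtain (2), multiply by $\sqrt n/\kappa$ and use $\|g_t\|_*\le\sqrt n\|g_t\|$, $1+\kappa\le2$ and $h=c\eta\sqrt{mn}$. ∎

## B NONCONVEX CASE WITHOUT FROBENIUS NORM LIPSCHITZ SMOOTHNESS

### B.1 PROOF OF THEOREM 3.4

Apply Taylor's theorem on the segment from $W_t$ to $W_{t+1}$ to the scalar functions $f$ and $\langle P_t,\nabla f(\cdot)\rangle$. This gives
$$h\langle g_t,U_t\rangle\le f(W_t)-f(W_{t+1})+\frac{\eta^2J_t}2+\frac{sh^3}6,$$
$$\|g_t-g_{t+1}\|\le\langle P_t,g_t-g_{t+1}\rangle\le\eta\hat J_t+\frac{s\sqrt n\,h^2}2 .$$
Sum the first inequality over $t\le T-1$ and the second over $t\le T-2$:
$$\frac1T\sum_t\mathbb E\langle g_t,U_t\rangle\le\frac\Delta{hT}+\frac{\eta^2J^*}{2h}+\frac{sh^2}6,\qquad \frac{\mathbb E\Lambda}T\le\frac{\mathbb E\|g_0\|}T+\eta J^*+\frac{s\sqrt n\,h^2}2 .$$
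Insert these into Lemma 3.1 and pass to the nuclear norm as in Appendix A.2. ∎

### B.2 THE FIFTH TERM OF (3) CANNOT BE DIVIDED BY $T$

Take $m=n=1$, $\sigma=0$, $\beta=0.9$, $\eta=5$, $W_0=5/2$ and
$$f(x)=\frac{x^2}2-\frac{\cos2\pi x}{4\pi^2}.$$
Then $h=1$, $U_t=\operatorname{Sign}(M_t)$, $\kappa=1$ and $s=2\pi$. The iterates lie in $\mathbb Z+\frac12$, where $f'(x)=x$ and $f''(x)=0$. Hence $J^*=0$.

Suppose $W_t=5/2$ and $M_t=\mu\in[1,5/2]$, as is the case at $t=0$. The next five states are:

| $j$ | $W_{t+j}$ | $M_{t+j}$ |
|---|---|---|
| 1 | $3/2$ | $0.9\mu+1.5>0$ |
| 2 | $1/2$ | $0.81\mu+1.85>0$ |
| 3 | $-1/2$ | $0.729\mu+1.165>0$ |
| 4 | $-3/2$ | $0.6561\mu-0.4515>0$ |
| 5 | $-5/2$ | $0.59049\mu-2.90635\in[-5/2,-1]$ |

Since $f'$ is odd, this pattern repeats forever with alternating sign. The average of $|g_t|$ therefore tends to
$$\tfrac15\big(\tfrac52+\tfrac32+\tfrac12+\tfrac12+\tfrac32\big)=1.3 .$$
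If the fifth term were divided by $T$, the right side of (3) would tend to $sc^2\eta^2/6=\pi/3<1.3$. ∎

## C STAR-CONVEX CASE UNDER FROBENIUS NORM LIPSCHITZ SMOOTHNESS

### C.1 PROOF OF THEOREM 3.6

Put $F_t=\mathbb Ef(W_t)-f^*$ and $B=Lh/2+2\tau Lh+2\rho\sigma$. Differentiating the star-convexity inequality at $a=0$ gives
$$f(W_t)-f^*\le\langle g_t,W_t-W^*\rangle\le R\|g_t\|.$$
The chord from $g_{t-k}$ to $g_t$ spans the edge $[0,g_0]$ only when $k>t$. Thus $\|g_t-g_{t-k}\|\le kLh+\|g_0\|\mathbf 1_{k>t}$. Combining these facts with (5), (6) and $\mathbb E\|g_0\|\le\sqrt{2L\Delta}$ yields
$$F_{t+1}\le qF_t+hB+2h\sqrt{2L\Delta}\sum_{k>t}p_k .$$

If $q\ge0$, multiply by $q^{T-1-t}\in[0,1]$ and sum over $t$. Since $h/(1-q)=R/\kappa$ and $\sum_t\sum_{k>t}p_k\le\tau$, this gives (4).

If $q<0$, note that $h=\|W_1-W_0\|\le2R$. Hence $q\ge-1$ and $q^T\ge q$. Inequality (6) at $W^*$, where the gradient vanishes, shows that $\Delta$ and $F_T$ are both at most $LR^2/2$. Therefore
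$$\Delta q^T+\frac{RLh}{2\kappa}\ \ge\ \frac{LR^2}2\Big(q+\frac{1-q}{\kappa^2}\Big)\ \ge\ \frac{LR^2}2\ \ge\ F_T .$$
The remaining terms of (4) are nonnegative, so (4) holds in this case too. ∎
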